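# Extremum Seeking with Few Dithers: Asymptotically Sharp Bracket Length for Local Exponential Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one variable, two dithers and a Lie bracket of length $m$ give exponential decay to a small neighborhood of a minimum of order $m$. The known extensions to $n$ variables use at least $2n$ dithers and impose sign conditions on high derivatives of the cost. We show that three dithers give local practical exponential stability in every dimension, for every smooth cost with $J(x)-J(x^*)\asymp\|x-x^*\|^m$ and known even $m\ge4$. We also determine the price of this reduction. Suppose that the control vector fields are smooth functions of the measured value, do not depend on the dither period, and span at most $d\ge2$ directions at each point. For fixed $m,d$ and $n\to\infty$, the least bracket length that gives local exponential stability is asymptotic to $m(m-1)n/d$ for convex costs and to $m(2m-1)n/d$ for general costs. Both values are attained with $d+1$ dithers.

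## I. Introduction

We study extremum seeking (ES) systems

$$\dot x=\sum_{k=1}^{r}g_k(J(x))\,u_k^\varepsilon(t),\qquad x\in\mathbb R^n. \tag{1}$$

The cost $J$ is available only through measurements. The designer chooses the maps $g_k:\mathbb R\to\mathbb R^n$ and the $\varepsilon$-periodic dithers $u_k^\varepsilon$. For suitable dithers, the solutions of (1) tend, as $\varepsilon\to0$, to those of a Lie bracket system

$$\dot{\bar x}=F(\bar x),\qquad F=\sum_B c_B\,B, \tag{2}$$

where $B$ runs over finitely many iterated brackets of the fields $g_k\circ J$ and the $c_B$ are constants.

Brackets of length two produce gradient flows [4], [5], which converge only polynomially at a minimum of order $m>2$. Longer brackets give access to higher derivatives [6], [7]. Grushkovskaya and Eisa [1] used a bracket of length $m$ to realize $\dot{\bar x}=-J^{(m-1)}(\bar x)$ for $n=1$, and so obtained exponential decay. They also proposed varying the number of dithers as a design choice. Their multivariable extension [2] works coordinate by coordinate and assumes

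$$\sum_{i=1}^n(x_i-x_i^*)\,\partial_i^{m-1}J(x)\ge\beta\|x-x^*\|^2. \tag{3}$$

The design in [3] combines several derivative orders under similar conditions, with a pair of dithers for each coordinate and each order.

ES with fewer control directions than states is known for nonholonomic plants [9]. There the plant supplies bracket-generating vector fields. In (1), every new direction must come from the unknown cost, which is almost constant near a flat minimum.

**Motivation & contributions.** We ask how far the number of dithers in (1) can be reduced, and how long the brackets must then be. The answer is governed by the *rank*

$$\max_{z\in\mathbb R}\ \dim\operatorname{span}\{g_1(z),\dots,g_r(z)\},$$

which is at most $r$. Fix an even $m\ge4$ and $2\le d\le n$. Let $N_{\rm all}$ be the least bracket length with which a single smooth design of rank at most $d$ makes every smooth minimum of order $m$ locally exponentially stable for (2). Define $N_{\rm cvx}$ in the same way for convex costs. We prove

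$$\begin{aligned}N_{\rm cvx}&=m(m-1)\frac nd+O(1),\\ N_{\rm all}&=m(2m-1)\frac nd+O\Big(1+\frac{n^{1/(m-1)}}d\Big),\end{aligned} \tag{4}$$

with implied constants depending only on $m$.

The lower bounds (Theorem 1) allow any number of dithers. The upper bounds (Theorem 2) use $d+1$ dithers, so three dithers suffice in every dimension. They require neither condition (3) nor knowledge of the minimal value. Rank one never suffices for $n\ge2$. For $d=n$, the exact values are $N_{\rm cvx}=m$ and $N_{\rm all}=2m$ (Theorem 3).

## II. Preliminaries

### A. Notations

The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. A *form* is a homogeneous polynomial. Vector fields act on functions as derivations, and $\operatorname{ad}_YZ=[Y,Z]=YZ-ZY$. The *length* of a bracket is the number of fields in it. We put $Y_k=g_k\circ J$. Unless stated otherwise, $n\ge2$ and $m\ge4$ is even.

### B. Lie bracket approximations

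**Assumption 1.** The cost satisfies $J\in C^\infty(\mathbb R^n)$, and there are $x^*\in\mathbb R^n$ and $\alpha_1,\alpha_2>0$ such that, with $J^*=J(x^*)$,

$$\alpha_1\|x-x^*\|^m\le J(x)-J^*\le\alpha_2\|x-x^*\|^m$$

in a neighborhood of $x^*$.

Equivalently, $J(x)=J^*+P(x-x^*)+O(\|x-x^*\|^{m+1})$ for a positive definite form $P$ of degree $m$. If $J$ is convex, then so is $P$, being a limit of rescalings of $J-J^*$.

A *design* consists of maps $g_k\in C^\infty(\mathbb R;\mathbb R^n)$ and coefficients $c_B$, all independent of $J$ and $\varepsilon$. Its *length* $N$ is the largest bracket length in (2). The design *stabilizes* $J$ if $x^*$ is a locally exponentially stable equilibrium of (2). This holds if and only if $F(x^*)=0$ and the Jacobian $DF(x^*)$ is Hurwitz [13, Ch. 4].

The following standard lemma relates this notion to (1); compare [1], [14].

**Lemma 1.** *For each design of length $N$ there are piecewise constant $\varepsilon$-periodic dithers of size $O(\varepsilon^{1/N-1})$, independent of $J$, with the following property. If the design stabilizes $J$, there are $C,\lambda,\delta>0$ such that*

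$$\|x(t)-x^*\|\le Ce^{-\lambda t}\|x(0)-x^*\|+\rho_\varepsilon \tag{5}$$

*for all small $\varepsilon$, all $t\ge0$ and $\|x(0)-x^*\|\le\delta$, with $\rho_\varepsilon=C\varepsilon^{1/N}$.*

*Conversely, suppose that, for some dithers, the solutions of (1) converge to those of (2) on compact time intervals and satisfy (5) with fixed $C,\lambda,\delta$ and $\rho_\varepsilon\to0$. Then the design stabilizes $J$.*

*Proof.* For a bracket $B$ of length $\ell$, the corresponding iterated commutator of time-$s$ flows maps $x$ to $x+s^\ell B(x)+O(s^{\ell+1})$, locally uniformly [12]. We may assume $c_B>0$, by antisymmetry or, if $\ell=1$, by reversing the flow.

Compose these commutators with $s=(c_B\varepsilon)^{1/\ell}$, running each flow in an equal share of the period. The state moves by $O(\varepsilon^{1/N})$ within a period, and

$$x(\varepsilon)=x(0)+\varepsilon F(x(0))+O(\varepsilon^{1+1/N}).$$

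In the norm $|\cdot|$ given by the Lyapunov equation for $DF(x^*)$, we have $|x+\varepsilon F(x)-x^*|\le(1-\lambda\varepsilon)|x-x^*|$ on a small ball. Iteration gives (5). For the converse, let $\varepsilon\to0$ in (5). ∎

### C. Main idea

At a suitable value of $J^*$, each Taylor coefficient of the maps $g_k$ adds at most $d$ directions. The last direction therefore comes with a factor of about $(J-J^*)^{n/d}$, and a bracket needs about $mn/d$ derivatives to remove that factor.

Exponential decay requires differentiating $J$ in this direction $m-1$ times. Without convexity, a further $m$ derivatives in similarly expensive directions are needed. This accounts for the constants in (4). The count is in the spirit of nonholonomic orders [11].

For the construction, we let the control directions turn with the measured value, as in the planar scheme of [8]. The difficulty is that long brackets contain unknown high derivatives of $J$ and need not vanish at $x^*$. We show that one additional dither allows vector fields to be multiplied by functions, at an extra length independent of $n$. The idea of expressing multiplication through adjoint operators, and identity (9) below, come from the theory of identities of Lie algebras of vector fields; see Razmyslov [10].

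## III. Main results

### A. Lower bound on the bracket length

Let $\kappa_0$ be the least positive integer with $\binom{\kappa_0+m-2}{m-1}>n$. Then $2\le\kappa_0\le n$ and $\kappa_0\le1+((m-1)!\,n)^{1/(m-1)}$.

**Theorem 1.** *Consider a design of length $N$ and rank at most $d$.*

*(a) If it stabilizes all convex costs satisfying Assumption 1, then $d\ge2$ and*

$$N\ge m\Big(1+(m-1)\Big\lfloor\frac{n-1}d\Big\rfloor\Big).$$

*(b) If it stabilizes all costs satisfying Assumption 1, then*

$$N\ge m\max\Big\{2,\ 1+(2m-1)\Big\lfloor\frac{n-\kappa_0}d\Big\rfloor\Big\}.$$

*Proof.* **Step 1: coordinates.** Choose $z_0$ at which the rank is attained. Near $z_0$, all the $g_k$ are combinations, with smooth coefficients, of at most $d$ of them. By the Leibniz rule, the nested spaces

$$V_j=\operatorname{span}\{g_k^{(\nu)}(z_0):\ 1\le k\le r,\ 0\le\nu\le j\}$$

satisfy $\dim V_j\le d(j+1)$. Take linear coordinates adapted to this chain. The components $g_{k,i}$ of $g_k$ then satisfy

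$$g_{k,i}^{(\nu)}(z_0)=0\qquad\text{for }\nu<\lfloor(i-1)/d\rfloor. \tag{6}$$

Fix $1\le\kappa\le n$. Let $\eta$ denote the last $\kappa$ coordinates, and put $q=\lfloor(n-\kappa)/d\rfloor$. We test the design on

$$J(x)=z_0+\sum_{i\le n-\kappa}x_i^m+R(\eta),$$

where $R$ is a positive definite form of degree $m$.

If the rank is at most one, all $Y_k$ are multiples of one nonvanishing field near $0$, and so is $F$. Then $F(0)=0$ implies $\operatorname{rank}DF(0)\le1<n$. Thus $d\ge2$ is necessary.

**Step 2: counting derivatives.** The $i_1$-th component of a bracket of length $\ell$ is a linear combination of expressions $Y_{k_\ell}\cdots Y_{k_2}\big(g_{k_1,i_1}(J)\big)$. Apply $\partial_l$, where $x_l$ is one of the coordinates $\eta$. By the product and chain rules, the result is a sum of terms

$$\prod_{t=1}^{\ell}g_{k_t,i_t}^{(\nu_t)}(J)\ \prod_{s=1}^{\nu}\partial^{\beta_s}J,$$

in which $|\beta_s|\ge1$ and

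$$\nu=\sum_t\nu_t,\qquad\nu_1\ge1,\qquad\sum_s\beta_s=e_l+e_{i_2}+\dots+e_{i_\ell}.$$

Suppose that such a term is nonzero at $0$. Then $|\beta_s|=m$ for every $s$, so $\ell=m\nu$. Moreover, each $\beta_s$ involves either only $\eta$-indices or none of them. Let $j\ge1$ be the number of multi-indices of the first kind.

Exactly $jm-1$ of the indices $i_2,\dots,i_\ell$ are then $\eta$-indices. For each of them, (6) gives $\nu_t\ge q$. Since also $\nu_1\ge1$ and $\nu\ge j$, we obtain

$$\ell\ge m\max\{j,\ 1+(jm-1)q\}. \tag{7}$$

For (a), take $\kappa=1$ and $R=x_n^m$, so that $J$ is convex. If $N<m(1+(m-1)q)$, then (7) shows that the last column of $DF(0)$ vanishes. This proves (a).

**Step 3: nonconvex costs.** Take $\kappa=\kappa_0$, and suppose that the inequality in (b) fails. By (7), only terms with $j=1$ contribute to $\partial_lF(0)$.

In such a term, $\partial_l$ has acted on a factor $\partial^\beta J$ of a term of $F$, where $|\beta|=m-1$ and $\beta$ involves only $\eta$-indices. The values at $0$ of the other factors depend neither on $R$ nor on $l$. Hence there is a linear map $\Lambda$, from the forms of degree $m-1$ in $\eta$ to $\mathbb R^n$, such that

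$$DF(0)v=\Lambda(\partial_vR)$$

for all $R$ and all $v$ in the $\eta$-subspace.

By the definition of $\kappa_0$, the domain of $\Lambda$ has dimension greater than $n$. Choose a nonzero $h\in\ker\Lambda$ and a vector $v$ with $h(v)=1$. In linear coordinates $(t,\zeta)$ on the $\eta$-subspace with $v=(1,0)$, put

$$R(t,\zeta)=\int_0^th(s,\zeta)\,ds+K\|\zeta\|^m.$$

The integral equals $t^m/m$ when $\zeta=0$. By compactness of the unit sphere, $R$ is positive definite for large $K$. But $\partial_vR=h$, so $DF(0)v=0$, and the design does not stabilize this cost. ∎

**Remark 1.** A growth with $n/d$ persists even if (1) has no Lie bracket limit. Take $J=z_0+\sum_ix_i^m$ and $q=\lfloor(n-1)/d\rfloor$. For arbitrary measurable inputs bounded by $U$, (6) gives $|\dot x_n|\le C_1U\|x\|^{mq}$ near $0$.

Suppose that (5) holds with $C\ge1$ and a small residual $\rho$. The solution starting at $4\rho e_n$ stays in the ball of radius $(4C+1)\rho$. At time $\lambda^{-1}\ln(4C)$ it lies in the ball of radius $2\rho$. Hence $U\ge C_2\rho^{1-mq}$, with $C_2>0$ independent of $\rho$.

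### B. Extremum seeking system with $d+1$ inputs

Let $2\le d\le n$, and let $A$ be the permutation matrix with $Ae_i=e_{i+d}$, indices being taken modulo $n$. Define

$$g_k(z)=e^{zA}e_k\quad(1\le k\le d),\qquad g_{d+1}(z)=z\,g_1(z). \tag{8}$$

These maps have rank $d$.

**Theorem 2.** *There is a constant $C_m$, depending only on $m$, such that the maps (8) admit:*

*(a) a design of length at most $m(m-1)n/d+C_m$ that stabilizes all convex costs satisfying Assumption 1;*

*(b) a design of length at most $m(2m-1)n/d+C_m$ that stabilizes all costs satisfying Assumption 1.*

*With the dithers of Lemma 1, system (1) satisfies the local estimate (5) for each cost in the respective class, with constants depending on the cost.*

Theorems 1 and 2 together give (4). The proof of Theorem 2 uses two lemmas.

Put $X=Y_1$, so that $Y_{d+1}=JX$, and write $f'=Xf$. Functions and fields below are expressions in $J$ and its derivatives. Let $\mathcal L_N$ be the space of combinations of brackets of length at most $N$, with constant coefficients **independent of $J$**. Define two spaces of functions and one of vector fields:

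$$\begin{aligned}\mathcal A_N&=\{a:\ aX\in\mathcal L_{N+1}\},\\ \mathcal B_N&=\{b:\ b\,\mathcal A_M\subset\mathcal A_{N+M}\text{ for all }M\ge0\},\\ \mathcal M_N&=\{V:\ \mathcal B_MV\subset\mathcal L_{N+M}\text{ for all }M\ge0\}.\end{aligned}$$

The following facts follow directly from the definitions.

- We have $1,J\in\mathcal A_0$, $\mathcal B_N\subset\mathcal A_N$, $X\in\mathcal M_1$ and $\mathcal M_N\subset\mathcal L_N$.
- Multiplication by an element of $\mathcal B_M$ raises the index of $\mathcal A$, $\mathcal B$ or $\mathcal M$ by $M$.
- The map $f\mapsto f'$ raises the index of $\mathcal A$ or $\mathcal B$ by one, because $f'X=[X,fX]$ and $b'a=(ba)'-ba'$.

Set

$$\theta=(X^mJ)^2-(X^{m-2}J)(X^{m+2}J).$$

Under Assumption 1, $\theta(x^*)=\big(m!\,P(X(x^*))\big)^2>0$.

We say that a function $f$ has *type* $(N,c)$ if $\theta^cf\in\mathcal B_{N+2mc}$. A field $V$ has type $(N,c)$ if $\theta^cV\in\mathcal M_{N+2mc}$. Linear combinations preserve a type, and types add when a function is multiplied by a function or by a field.

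**Lemma 2.** *Either entry of a type may be increased. The function $J$ has type $(0,3)$, and $X$ has type $(1,0)$. For $Z\in\mathcal L_M$, the operations $f\mapsto Zf$ and $V\mapsto[Z,V]$ add $(M,6)$ to the type.*

*Proof.* Put $T_fa=fa'-f'a$ and $\{f,h\}=f'h''-f''h'$. Since $[fX,aX]=(T_fa)X$, we have $T_fa\in\mathcal A_{N+K+1}$ for $f\in\mathcal A_N$ and $a\in\mathcal A_K$. With $w=T_fh$, direct expansion gives

$$(T_wa)'-T_fT_{h'}a+T_hT_{f'}a=-2\{f,h\}\,a. \tag{9}$$

Thus $\{\mathcal A_N,\mathcal A_K\}\subset\mathcal B_{N+K+3}$. In particular,

$$\psi:=\{X^{m-1}J,\,X^{m-3}J\}\in\mathcal B_{2m-1},\qquad\theta=\psi'\in\mathcal B_{2m}.$$

Since the spaces increase with their indices, this proves the first assertion. Next, the identity

$$2\theta^3a=\{\psi,\psi^2a\}-2\psi\{\psi,\psi a\}+\psi^2\{\psi,a\}$$

shows that

$$\theta^3\mathcal A_N\subset\mathcal B_{N+6m}. \tag{10}$$

So $J$ has type $(0,3)$. The assertion about $X$ restates $X\in\mathcal M_1$.

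Let $Z\in\mathcal L_M$. The rules $[hX,Z]=h[X,Z]-(Zh)X$ and $(Zh)'=[X,Z]h+Z(h')$ give

$$[fX,[hX,Z]]-[fhX,[X,Z]]-[fh'X,Z]=(f'\,Zh+h'\,Zf)\,X.$$

For $f\in\mathcal B_K$ and $h\in\mathcal B_N$, the left side lies in $\mathcal L_{K+N+M+2}$. Taking $f=\psi$, and then also $h=\psi$, we find

$$\theta\,Zh+h'\,Z\psi\in\mathcal A_{N+M+2m},\qquad\theta\,Z\psi\in\mathcal A_{M+4m-1}.$$

Multiply the first expression by $\theta$ and the second by $h'$, and subtract. This gives $\theta^2Zh\in\mathcal A_{N+M+4m}$. By (10),

$$\theta^5Zh\in\mathcal B_{N+M+10m}\qquad\text{for all }h\in\mathcal B_N. \tag{11}$$

This proves the last assertion for functions of type $(N,0)$.

Now let $V\in\mathcal M_N$ and $b\in\mathcal B_K$. By (11),

$$Z(\theta^6b)=\theta\cdot\theta^5Zb+6b\cdot\theta^5Z\theta\in\mathcal B_{K+M+12m}.$$

Therefore

$$b\,\theta^6[Z,V]=[Z,\theta^6bV]-Z(\theta^6b)\,V\in\mathcal L_{K+N+M+12m}.$$

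This proves the assertion for fields of type $(N,0)$. For type $(N,c)$, use

$$\theta^{c+6}[Z,V]=\theta^6[Z,\theta^cV]-c\,(\theta^5Z\theta)\,\theta^cV$$

and the same identity for functions. ∎

For the rest of this subsection, $O(1)$ denotes a bound depending only on $m$.

**Lemma 3.** *There are fields $E_1,\dots,E_n$ with the following properties.*

*(i) The field $E_i$ has type $(m\lceil i/d\rceil+O(1),\,O(1))$, and $f\mapsto E_if$ adds a pair of the same form to the type.*

*(ii) For every cost satisfying Assumption 1, the vectors $E_i(x^*)$ form a basis of $\mathbb R^n$.*

*Proof.* For $j\ge1$, $2\le k\le d$ and $0\le s<m$, put

$$D_{j,k,s}=\operatorname{ad}_{Y_2}^{\,s}\operatorname{ad}_X^{\,mj-s}Y_k\in\mathcal L_{mj+1}.$$

We have $\operatorname{ad}_X^{mj-s}Y_k=-[Z,X]$ with $Z\in\mathcal L_{mj-s}$. So $s+1$ applications of Lemma 2 show that $D_{j,k,s}$ has type $(mj+1,6m)$. Note that the second entry does not depend on $j$.

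To evaluate these fields at $x^*$, substitute $x=x^*+e^{J^*A}y$. In the coordinates $y$ we have $Y_k=e^{(J-J^*)A}e_k$ for $k\le d$. Let $P$ be the leading form in these coordinates, and put $p=P(e_1)>0$. We compute modulo

$$W=\operatorname{span}\{A^\nu e_k:\ 1\le\nu<j,\ 1\le k\le d\}.$$

Expanding the exponential shows that a word of length $mj+1$ in $Y_1,\dots,Y_d$, applied to the identity map, satisfies

$$\big(Y_{k_{mj}}\cdots Y_{k_1}Y_{k_0}\,y\big)(0)\equiv\frac1{j!}\big(\partial_{k_{mj}}\cdots\partial_{k_1}P^j\big)A^je_{k_0}.$$

The right side depends only on the rightmost letter and on the multiset of the other letters. The words of a bracket $B$ of length at least two share one multiset, and their coefficients sum to zero. Hence the part $BY$ of $[Y,B]=YB-BY$ contributes nothing, even after multiplication by further letters on the left. It follows that

$$j!\,D_{j,k,s}(0)\equiv\partial_2^s\partial_1^{mj-s-1}\big(\partial_1(P^j)\,A^je_k-\partial_k(P^j)\,A^je_1\big). \tag{12}$$

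Write $i=k+d(j-1)$ with $1\le k\le d$. Then $A^je_k=Ae_i$ and $W=\operatorname{span}\{Ae_1,\dots,Ae_{d(j-1)}\}$. Since $A$ is invertible, (ii) follows if $E_i(0)$ is a nonzero multiple of $Ae_i$ modulo $Ae_1,\dots,Ae_{i-1}$.

For $k\ge2$, take $E_i=D_{j,k,0}$. The coefficient of $Ae_i$ in (12) is $(mj)!\,p^j\ne0$.

For $k=1$, write $D_s=D_{j,2,s}$, and put $\pi_t=\partial_1^{mj-t}\partial_2^t(P^j)$ for $0\le t\le m$. By (12),

$$j!\,\big(\pi_sD_0(0)-\pi_0D_s(0)\big)\equiv(\pi_0\pi_{s+1}-\pi_1\pi_s)\,A^je_1. \tag{13}$$

At least one of these coefficients, for $1\le s<m$, is nonzero. Otherwise $\pi_t=\pi_0\tau^t$ for some $\tau$ and all $t\le m$, which means

$$P(e_1+\xi e_2)^j=p^j(1+\tau\xi)^{mj}+O(\xi^{m+1}).$$

Taking $j$-th roots and comparing polynomials of degree at most $m$ gives $P(e_1+\xi e_2)=p(1+\tau\xi)^m$. Then $P(e_2-\tau e_1)=0$, contradicting positive definiteness.

Each $\pi_t$ is a form of degree $j$ in the numbers $\partial_2^\sigma\partial_1^{m-\sigma}P$, $0\le\sigma\le m$. Each of its monomials has at most $t\le m$ factors with $\sigma\ne0$. Hence $p^{m-j}\pi_t$ is a form of degree $m$ in these numbers.

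Substitute the functions $Y_2^\sigma X^{m-\sigma}J$ into this form. By Lemma 2, the resulting function $\mu_t$ has type $(O(1),O(1))$, and $\mu_t(0)=p^{m-j}\pi_t$. Define

$$E_i=\sum_{s=1}^{m-1}(\mu_0\mu_{s+1}-\mu_1\mu_s)(\mu_sD_0-\mu_0D_s).$$

By (13), $E_i(0)$ is a positive multiple of $Ae_i$ modulo $W$. This proves (ii).

In both cases, $E_i$ is a combination of fields $D_{j,\cdot,\cdot}$ with $j=\lceil i/d\rceil$ and coefficients of type $(O(1),O(1))$. These fields have type $(mj+1,6m)$ and also belong to $\mathcal L_{mj+1}$. So Lemma 2 gives (i). ∎

*Proof of Theorem 2.* **Step 1: a function with a nondegenerate minimum.** In cases (a) and (b), respectively, put

$$Q=\Big(\sum_iE_i^2\Big)^{m/2-1}J,\qquad Q=\sum_{i_1,\dots,i_{m-1}}\big(E_{i_1}\cdots E_{i_{m-1}}J\big)^2.$$

Choose affine coordinates $\zeta$ centered at $x^*$ with $E_i(x^*)=e_i$, and let $P$ be the leading form in these coordinates. Then $Q=\frac12\zeta^TH\zeta+O(\|\zeta\|^3)$ with $H$ symmetric. We claim that $H$ is positive definite.

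In case (a), $v^THv=\Delta^{m/2-1}(\partial_v^2P)$. For a form $h$ of degree $2s$, the number $\Delta^sh$ is $2^ss!$ times the mean of $h$ under the standard Gaussian measure. The form $\partial_v^2P$ is nonnegative by convexity, and it is positive at $v\ne0$. Thus $v^THv>0$.

In case (b), $\frac12v^THv=\sum(\partial_{i_1}\cdots\partial_{i_{m-1}}P(v))^2$. If this vanishes, Euler's identity gives $P(v)=0$, so $v=0$.

**Step 2: pairing expensive directions with cheap ones.** The gradient-like field $-\sum_i(E_iQ)E_i$ would use $E_n$ twice more, exceeding the claimed length. We use instead a partially damped structure, as in the heavy-ball method [15].

Put $n_1=\lceil n/2\rceil$. Let $S$ be the matrix whose only nonzero entries are

$$S_{ii}=1\quad(i\le n_1),\qquad S_{i,n+1-i}=-S_{n+1-i,i}=1\quad(i\le\lfloor n/2\rfloor).$$

After reordering the coordinates, $S$ is a direct sum of blocks $\left(\begin{smallmatrix}1&1\\-1&0\end{smallmatrix}\right)$ and at most one block $(1)$. Hence it is invertible. Define

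$$G=-\sum_{i,l}S_{il}\,(E_lQ)\,E_i=-SH\zeta+O(\|\zeta\|^2).$$

Let $SHv=\lambda v$ with $0\ne v\in\mathbb C^n$, and put $w=Hv$. Then $\lambda\ne0$ and

$$(\operatorname{Re}\lambda)\,\bar v^THv=\operatorname{Re}(\bar w^TSw)=\sum_{i\le n_1}|w_i|^2\ge0.$$

If the sum vanishes, then $w_i=0$ for $i\le n_1$, and $\lambda v_i=-w_{n+1-i}=0$ for $i>n_1$. This gives $\bar v^THv=\bar v^Tw=0$, a contradiction. Thus $-SH$ is Hurwitz.

**Step 3: the length.** Put $K=m-2$ in case (a) and $K=2m-2$ in case (b). By Lemmas 2 and 3, $Q$ has type $(Kmn/d+O(1),\,O(1))$.

If $S_{il}\ne0$, then $i+l\le n+1$, so $\lceil i/d\rceil+\lceil l/d\rceil\le n/d+2$. Hence $G$ has a type $(N_0,c)$ with

$$N_0\le(K+1)m\,\frac nd+O(1),\qquad c=O(1).$$

Therefore $F=\theta^cG$ belongs to $\mathcal L_{N_0+2mc}$ and defines a design of the required length. Finally, $F(x^*)=0$, and $DF(x^*)=-\theta(x^*)^cSH$ is Hurwitz. ∎

**Remark 2.** Convergence cannot be made global on these classes, for any rank or length. Suppose that a design stabilizes $J_0=\sum_ix_i^m$. By the implicit function theorem, system (2) for $J_0+\delta x_1$ has an exponentially stable equilibrium $x_\delta=O(\delta)$ for small $\delta>0$.

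The function $mt^{m-1}+\delta$ is positive for $t\ge-\sqrt\delta$. Extend it from this half-line to a smooth nondecreasing function $\varphi$ that equals $(t+1)^{m-1}$ near $-1$. The cost

$$\int_0^{x_1}\varphi(t)\,dt+\sum_{i\ge2}x_i^m$$

is convex and satisfies Assumption 1 with $x^*=-e_1$. It agrees with $J_0+\delta x_1$ near $x_\delta$, so $x_\delta\ne x^*$ remains an attracting equilibrium of (2).

### C. Designs of full rank

**Theorem 3.** *For $d=n$, we have $N_{\rm cvx}=m$ and $N_{\rm all}=2m$. Both values are attained with $2n$ dithers.*

*Proof.* Theorem 1 gives the lower bounds. For the upper bounds, use the fields $e_i$ and $Je_i$, $1\le i\le n$. Then $(\partial^\beta J)e_i$ is a bracket of length $|\beta|+1$.

For convex costs, take $F=-\nabla\Delta^{m/2-1}J$, which has length $m$. For general costs, take

$$F=-\sum_{i,l}\ \sum_{|\gamma|=m-2}\big[(\partial_i\partial_l\partial^\gamma J)\,e_l,\ (\partial^\gamma J)\,e_i\big],$$

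which has length $2m$. Since $\partial^\gamma J=O(\|x-x^*\|^2)$, this field equals

$$-\tfrac12\nabla\sum_{l,\gamma}(\partial_l\partial^\gamma J)^2+O(\|x-x^*\|^2).$$

In both cases $F(x^*)=0$, and $DF(x^*)$ is negative definite by the argument of Step 1 above. ∎

## IV. Examples

Let $m=4$ and $n=2$, and take the positive definite cost

$$J(x)=(x_1^2-4x_1x_2+x_2^2)^2+x_1^2x_2^2.$$

The coordinatewise design of length four gives

$$F=-(\partial_1^3J,\ \partial_2^3J)^T=-24\,(x_1-2x_2,\ x_2-2x_1)^T.$$

Its Jacobian has eigenvalues $24$ and $-72$, so the minimizer is a saddle of (2). By Theorem 3, every design of length at most seven fails on some cost satisfying Assumption 1, while length eight suffices for all of them.

Now let $m=4$ and $n=20$, so that $\kappa_0=5$. For convex costs, length $4$ suffices at rank $20$, but rank $19$ already requires length at least $16$. At rank two, Theorem 1 requires length at least $112$ for convex costs and $200$ for general costs. As $n\to\infty$, the optimal lengths at rank two are $6n+O(1)$ and $14n+O(n^{1/3})$, and three dithers attain these asymptotics.

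## V. Conclusions & Future Work

Local practical exponential stability at smooth minima of known even order $m\ge4$ can be achieved with three dithers in any dimension, without sign conditions on high derivatives. The required bracket length is proportional to the dimension divided by the rank, with sharp constant $m(m-1)$ for convex costs and $m(2m-1)$ for general costs. In particular, the length $m$ of [1] extends to all convex costs only at full rank, and for $n\ge2$ it never extends to all costs.

The constant $C_m$ in our construction is large. Theorem 2 establishes what is attainable and is not proposed as a practical controller.

Our bounds are sharp in terms of the rank. For exactly $r$ dithers, $3\le r\le n$, they give the lower bound with $d=r$ and the upper bound with $d=r-1$. We have not closed this gap. In particular, we leave open whether two dithers suffice in every dimension.
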